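# SGD Localizes then Amplifies Features in Wide Two-Layer Networks: Every Sparse Parity from $O(d^5)$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online stochastic gradient descent (SGD) on a two-layer ReLU network whose labels are a noisy parity of $k$ out of $d$ Boolean inputs. We prove that for every fixed $k$, a network of width $d^{O(k)}$ with a rotationally invariant initialization recovers the parity exactly from $O(d^5)$ samples. Both layers are trained simultaneously on the square loss, with constant step sizes and constant weight decay. To our knowledge, all earlier guarantees for densely initialized networks of polynomial size use $d^{\Omega(k)}$ samples. Width was known to replace data for sparse, axis-aligned initializations, and Edelman et al. (2023) asked whether it can do so for dense ones. Our proof builds on Glasgow's two-phase analysis of the XOR problem. While the network is small, its neurons evolve independently and *localize* on the axes of the hypercube, and a polynomially small fraction land on the relevant coordinates. Simultaneous training then *amplifies* and balances these few neurons.

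## 1 Introduction

A basic question about overparameterization is whether a larger network can learn features from less data. Sparse parity is the standard test case. Here the label is the product of $k$ unknown coordinates of $x\in\{\pm1\}^d$. Kernel methods need $\Omega(d^k)$ samples at any width (Abbe et al., 2023). Statistical query bounds suggest that gradient methods need $d^{\Omega(k)}$ operations, but they do not say how this cost must be divided between width and data.

Edelman et al. (2023) showed that width can bear almost all of it. If each neuron starts with $O(1)$ nonzero weights, then among $O(d^k)$ neurons some already cover the relevant coordinates, and $\tilde O(d^2)$ samples suffice. This initialization requires knowing the coordinate system of the data. They left open whether dense initializations admit a similar trade-off (their Section 3.2).

There is a reason to expect a negative answer. Among polynomially many random unit vectors, no coordinate exceeds $O(\sqrt{\log d/d})$. The usual Gaussian approximation then gives even the best neuron a parity gradient of size $\tilde O(d^{-(k-1)/2})$, so width appears to save only logarithmic factors. Indeed, the leap conjecture of Abbe et al. (2023) predicts $\tilde\Theta(d^{k-1})$ samples for rotationally invariant networks of any polynomial size.

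This paper gives a positive answer. Theorem 1 shows that $O(d^5)$ samples suffice for every fixed $k$, with polynomial width, label noise, and no knowledge of the coordinate system.

We start from an idea of Glasgow (2023). In a small network the neurons evolve almost independently, and only a few need to find features, because training both layers amplifies the successful ones exponentially. We use this idea to amplify a $d^{-O(k)}$ fraction of the neurons.

These neurons reach the relevant coordinates almost without using the labels. A small offset in the output bias pushes a neuron to increase $\mathbb E\,\sigma(w^\top x)$. For unit vectors $w$ and Boolean inputs, this quantity is largest on the coordinate axes. The largest coordinates of $w$ therefore grow, on a time scale whose order in $d$ does not depend on $k$. If the $k$ relevant coordinates start out largest and nearly tied, they grow together until the parity becomes visible.

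### 1.1 Related Work

**Learning Sparse Parities with Neural Networks.** Glasgow (2023) obtained $\tilde O(d)$ samples for $k=2$. Variants of that problem are studied by Braun and Imaizumi (2026) and LaBonte and Muthukumar (2026). For general $k$ and dense initialization, Barak et al. (2022) use $\tilde O(d^{k+1})$ samples, and Kou et al. (2024) use $\tilde O(d^{k-1})$ with sign SGD. For low-rank polynomials of degree $k$, Chen et al. (2020) reach $\tilde O(d^{\lceil k/2\rceil})$ with a modified three-layer model.

Exponents independent of $k$ have required other resources. Suzuki et al. (2023) use exponential width and time. Edelman et al. (2023) and Singh et al. (2026) start from neurons supported on small sets of coordinates. Cornacchia et al. (2026) use data generated by a random walk.

**Localization and Simultaneous Training.** That non-Gaussian inputs can localize neurons was shown by Ingrosso and Goldt (2022) and Lufkin et al. (2024). The effect is a form of independent component analysis, or ICA (Frieze et al., 1996; Ricci et al., 2025). One could learn a parity in an unknown basis by running ICA and then searching over all supports. We show that a single run of SGD accomplishes both tasks.

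Besides Glasgow's framework, we use the drift-martingale method of Ben Arous et al. (2021) and the Fourier integral method of Haagerup (1981). Our Phase 2 potential is the classical Lyapunov function for Lotka–Volterra systems, and is related to the mirror descent analysis of Chizat (2022).

### 1.2 Organization of Paper

Section 2 specifies the data and the algorithm, and Section 3 states the theorem. Section 4 outlines the argument, and Section 5 discusses its limits. The appendix contains the complete proof.

### 1.3 Notation

For vectors, $\|\cdot\|$ is the Euclidean norm. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the uniform measure on $\{\pm1\}^d$. Asymptotic notation refers to $d\to\infty$ with the other parameters fixed. The symbol $\lesssim$ hides only absolute constants.

## 2 Model and Setting

### 2.1 Data

Let $S\subset[d]$ have size $k$, and let $\chi(x)=\prod_{i\in S}x_i$. Each sample consists of a uniform $x\in\{\pm1\}^d$ and a label $y\in[-1,1]$ with
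$$\mathbb E[y\mid x]=\beta\chi(x),\qquad \beta\in(0,1].$$
This includes parity labels flipped with probability $(1-\beta)/2$.

**Remark 1.** We assume that $k\ge6$ is even. For any other $k$, append at most five fresh random signs to $x$ and multiply $y$ by their product. Our guarantee holds at every input, so these signs can be set to $1$ at test time. The algorithm is rotationally invariant, so the result also holds for a hypercube in an unknown orthonormal basis.

### 2.2 Training

**Model.** With $\sigma(v)=\max(v,0)$ and $\sigma'(0)=0$, the network is
$$f(x)=b+\sum_{j=1}^p a_j\sigma(w_j^\top x).$$

**Initialization.** Independently, each $w_j$ is uniform on the sphere of radius $\theta$, and each $a_j$ is uniform on $\{\pm\theta\}$. The output bias starts at $b=-c$ for a small constant $c>0$.

**Online SGD.** Each step draws one fresh sample and sets $\hat r=y-f(x)$. It then updates every neuron $(w,a)$ and the bias:
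$$w^+=(1-\eta\lambda)\big(w+\eta\hat r a\sigma'(w^\top x)x\big),\qquad a^+=(1-\eta\lambda)\big(a+\eta\hat r\sigma(w^\top x)\big),\qquad b^+=b+\tfrac{\eta}{d}\hat r .$$
This is SGD on the square loss with weight decay $\lambda$. The output bias has step size $\eta/d$ and is not decayed.

## 3 Main Result

Define the constant
$$V=\frac1{\pi\sqrt k}\int_0^\infty\frac{\sin^k\nu}{\nu^2}\,d\nu .$$

**Theorem 1.** *There is an absolute constant $A$ with the following property. Fix an even $k\ge6$, a number $\beta\in(0,1]$, and an integer $J\ge1$. There are constants $\delta=\delta(k)\in(0,\frac1{10}]$, $c=c(k,\beta)>0$ and $R=R(k,\beta,J)\in\mathbb N$ such that the following holds.*

*Take width $d^{Ak}\le p\le d^{O(1)}$, initialization scale $\theta=e^{-d}$, and step size $\eta=d^{-4}$. For $j=1,\dots,J$, run $R^jd^5$ steps with weight decay $\lambda=(1-\delta)^j\beta V$. Then with probability $1-d^{-\omega(1)}$, the final network satisfies, for every $x\in\{\pm1\}^d$,*
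$$\operatorname{sign}f(x)=\chi(x)\qquad\text{and}\qquad|f(x)-\beta\chi(x)|\le2(1-\delta)^J\beta .$$

With $J=1$, no hyperparameter changes during training, and the parity is recovered exactly from $O(d^5)$ samples. A larger constant $J$ also makes the excess square loss smaller than any fixed $\varepsilon$.

**Remark 2.** The theorem also holds with the polynomially small scale $\theta=d^{-2}p^{-1/2}$, if $\lambda$ is raised to $2$ for the first $d^5/\sqrt{\log d}$ steps. The proof covers both versions.

## 4 Proof Overview

We say that step $t$ occurs at *time* $\eta t$, so training lasts for time $O(d)$. We call the $j$th block of steps *stage* $j$, and a vector $s\in\{\pm1\}^S$, extended by zeros, a *class*. Table 1 collects the remaining notation.

**Table 1: Notation for the proofs.**

| Symbol | Meaning |
|---|---|
| $w=w_S+w_\perp$ | components on and off $S$ |
| $z=w/\Vert w_\perp\Vert$, $u=z_S$ | normalized weights and their relevant part |
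| $m=(\Vert w\Vert^2+a^2)/2$ | mass of a neuron |
| $\phi(x)=a\sigma(w^\top x)/m$ | its feature, which has $\Vert\phi\Vert\le1$ |
| $\epsilon_s=(-1)^{k/2-1}\prod_{i\in S}s_i$ | sign of class $s$ |
| $\phi_s(x)=\epsilon_s\sigma(s^\top x/\sqrt k)$ | feature of class $s$ |
| $Z_s$ | tangent of the angle between $(w,a)$ and $(s/\sqrt k,\epsilon_s)$, or $\infty$ if the angle is not acute |
| $r=\beta\chi-f$ | population residual |
| $\beta_j=(1-\delta)^j\beta$ | size of the residual in stage $j$ |

### 4.1 Phase 1

**Localization.** While the network is small, $r\approx c+\beta\chi$. A Fourier computation shows that small relevant coordinates satisfy
$$\dot u_i\approx\kappa_0u_i^3,\qquad\kappa_0=\frac{c}{3\sqrt{2\pi}} .$$
The parity enters only at order $\|u\|^{k-1}$. Hence the quantities $q_i=u_i^{-2}$ all decrease at the same speed.

We call a neuron *lucky* if its $q_i$ start within $1/\log d$ of a common value $Q\asymp d/\log d$. This has probability $d^{-O(k)}$. The descent takes time $O(Q)$, and the SGD noise accumulated in $q_i$ has size $Q^{3/2}\sqrt{\eta Q}$. With $\eta=d^{-4}$ the tie survives, which accounts for the exponent five.

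**Controlling the Boolean error.** The drift $u_i^3$ starts near $d^{-3/2}$, far below the Berry–Esseen error $d^{-1/2}$. We need a much sharper expansion of the gradient, and such an expansion fails when the coordinates of $w_\perp$ lie near an arithmetic progression. We show that the SGD noise repels $w_\perp$ from these configurations. This gives accuracy $O(d^{-3}\log d)$ along the trajectory.

**Lemma 2 (Output of Phase 1; informal version of Lemma C.1).** *By time $O(d/\log d)$, every class with $\epsilon_s=1$ has been reached by some neuron.*

### 4.2 Phase 2

The logarithm of a neuron's mass grows at rate $2(\langle r,\phi\rangle-\lambda)$. The largest possible correlation $\langle\chi,\phi\rangle$ is $V$, and it is attained only by the features $\phi_s$. With weight decay just below $\beta V$, only neurons near these features can grow. We therefore never need to follow the directions of the other neurons.

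The kink of the ReLU pins each neuron that comes near a class. What remains is a finite-dimensional system for the bias and the total masses $M_s$ of the classes. These masses may initially differ by exponential factors, but a logarithmic potential shows that they balance in time $O(d)$.

**Lemma 3 (Phase 2 Inductive Step; informal version of Lemma D.1).** *Throughout stage $j$, the residual is close enough to $\beta_j\chi$ to keep the neurons pinned. At the end of the stage, $f\approx(\beta-\beta_j)\chi$.*

## 5 Conclusion and Discussion

Polynomial width removes the dependence on $k$ from the sample exponent of SGD, even when the initialization has no preferred basis. Several questions remain.

**Width vs Samples.** We treat the small-data end of the trade-off and prove nothing about intermediate widths. Width $d^{\Omega(k)}$ is necessary at this end in the noisy-gradient model of Edelman et al. (2023). We do not claim that the exponent five is optimal. The cost of online ICA (Ricci et al., 2025) suggests that three may be attainable.

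**Weight Decay vs Unregularized SGD.** Our proof uses small weights, a slow output bias, and weight decay chosen in terms of $k$ and $\beta$. With these choices allowed, the theorem contradicts the sample lower bound predicted by the leap conjecture for even $k\ge8$. It is consistent with the conjectured lower bound on total computation. We do not know whether weight decay can be removed.

**Boolean Data vs Gaussian Data.** Localization comes from the fourth cumulant of the inputs, and it is absent for Gaussian data. Replacing Boolean inputs by Gaussian ones can therefore miss the dominant effect in a wide network.

## A Notation and Organization

We take $S=[k]$ and $d$ large. "W.o.p." means with probability $1-d^{-\omega(1)}$. Set
$$T_0=d/\sqrt{\log d},\qquad \iota=d^{-5/4},\qquad G=\mathbb E_x[r(x)\sigma'(w^\top x)x].$$
We use Bessel's inequality $\|\mathbb E[g(x)x]\|\le\|g\|$ and Khintchine's inequality $\mathbb E|v^\top x|\ge\|v\|/\sqrt2$. Note that weight decay does not affect the direction of $(w,a)$.

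A process $X$ has *drift* $\mu$ and *noise* $\varsigma$ if $X^+-X=\eta(\mu+\xi)$, where, given the past, $\xi$ is centered and sub-Gaussian with parameter $O(\varsigma)$. Taylor remainders that are bounded surely are included in $\mu$. Our noise bounds all follow from the fact that $v^\top x$ is sub-Gaussian with parameter $\|v\|$.

Appendix B contains lemmas used in both phases. Appendices C and D treat the two phases, and Appendix E proves the theorem.

## B Auxiliary Lemmas

### B.1 Concentration and Masses

**Lemma B.1.** *Let $\xi_t$ be noise terms of size $\varsigma$, and let $\pi_t$ be deterministic weights. W.o.p.,*
$$\Big|\eta\sum_t\pi_t\xi_t\Big|=O\Big(\varsigma\eta\big(\textstyle\sum_t\pi_t^2\big)^{1/2}\log d\Big).$$
*In particular, the noise accumulated over a time interval of length $T$ is $O(\varsigma d^{-2}\sqrt T\log d)$.*

*Proof.* This is the sub-Gaussian Azuma inequality, with failure probability $e^{-\Omega(\log^2d)}$. ∎

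We apply this lemma to polynomially many processes and to all intervals at once, by a union bound. When a noise bound relies on an inductive hypothesis, we set the noise to zero once the hypothesis has failed. The resulting estimates hold up to and including the first step of failure.

If $|\hat r|=O(1)$, homogeneity of the ReLU gives
$$m^+=m\big(1+2\eta(\hat r\phi(x)-\lambda)+O(\eta^2d)\big).\tag{1}$$
Thus $\log m$ has drift $2(\langle r,\phi\rangle-\lambda)+O(d^{-3})$ and noise $1$.

**Lemma B.2.** *Let $c\le1/10$. W.o.p., up to time $T_0$ the total mass is at most $2d^{-4}$, $b=-c+o(1)$, and $|\hat r|\le3/2$. At time $T_0$, every mass lies in $[e^{-3d},e^{-\sqrt d}]$.*

*Proof.* While the total mass is at most $2d^{-4}$ and $|b|\le1/3$, we have $\|f-b\|_\infty=o(1)$ and $|\hat r|\le3/2$. Hence $|b+c|\le2T_0/d=o(1)$. The accumulated noise in each $\log m$ is $o(1)$.

If $\theta=e^{-d}$, the drift of $\log m$ is $O(1)$, so $m=e^{-2d+o(d)}$. In the version of Remark 2, the drift lies in $[-8,-1/2]$ and the initial total mass is $d^{-4}$. In both cases the assumed bounds persist and the claims follow. ∎

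This is the only place where the two versions of the theorem differ.

### B.2 The Best Features

**Lemma B.3.**

1. *We have $|\langle\chi,\sigma(w^\top x)\rangle|\le V\|w_S\|$ for all $w$, and $\langle\chi,\phi_s\rangle=V$ for all $s$.*
2. *For every $\rho>0$ there is $\gamma_0=\gamma_0(k,\rho)>0$ such that $\min_sZ_s>\rho$ implies $\langle\chi,\phi\rangle\le(1-\gamma_0)V$.*
3. *We have $\sum_{s:\epsilon_s=1}\phi_s=2^{k-1}(\mu_0+V\chi)$ for a constant $\mu_0\in[0,1]$.*

*Proof.* Use $\sigma(v)=(v+|v|)/2$ and $|v|=\frac2\pi\int_0^\infty(1-\cos\nu v)\nu^{-2}d\nu$ to get
$$\langle\chi,\sigma(w^\top x)\rangle=\frac{(-1)^{k/2-1}}\pi\int_0^\infty\prod_{i\in S}\sin(\nu w_i)\prod_{l\notin S}\cos(\nu w_l)\,\frac{d\nu}{\nu^2}.$$
This gives $\langle\chi,\phi_s\rangle=V$. By Hölder's inequality, the absolute value of the right side is at most $V\sqrt k\prod_{i\in S}|w_i|^{1/k}\le V\|w_S\|$.

For item 2, normalize $m=1$. On the ball $a^2+\|w_S\|^2\le2$ in $\mathbb R^{k+1}$, the function $|a|\sqrt k\prod_i|w_i|^{1/k}$ has maximum $1$, attained only at the points $(s/\sqrt k,\pm1)$. By compactness, a correlation near $V$ forces $(w_S,a)$, and hence $(w,a)$, to be near one of these points. The correlation is Lipschitz in $(w,a)$ uniformly in $d$, and it equals $-V$ at $(s/\sqrt k,-\epsilon_s)$. So the sign must be $\epsilon_s$.

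The sum in item 3 depends only on $x_S$ and is unchanged when two coordinates in $S$ are flipped. It is therefore an affine function of $\chi$, and item 1 identifies the slope. ∎

**Lemma B.4 (Pinning).** *There are $\rho,\delta_0>0$ depending only on $k$, and $T_{\rm pin}=O(\log d)$, such that the following holds w.o.p. for $\delta\le\delta_0$. Suppose that every step so far has $|\hat r|=O(1)$ and $\|r-\beta'\chi\|\le5\delta\beta'$ for some $\beta'\in[\beta_J,\beta]$. Then any neuron that reaches $Z_s\le\rho$ keeps $Z_s\le2\rho$. From $T_{\rm pin}$ time units later onward, it has $Z_s\le3\iota$.*

*Proof.* Normalize $m=1$. Write $\hat s=s/\sqrt k$ and $w=h\hat s+v$ with $v\perp\hat s$, and put $a'=\epsilon_sa$ and $G'=\epsilon_sG$. Then
$$Z_s^2=\frac{2\|v\|^2+(h-a')^2}{(h+a')^2}.$$
For small $\rho$, the sets $\{Z_s\le2\rho\}$ are disjoint, and on each of them $h,a'\in[0.9,1.1]$ and $\|v\|\le3\rho$.

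*The gradient.* Since $\chi$ is even, $\mathbb E[\chi\sigma'(w^\top x)x]=\frac12\mathbb E[\chi\operatorname{sign}(w^\top x)x]$. On the event $E=\{s^\top x=0\}$, we have $\epsilon_s\chi=-1$ and $w^\top x=v^\top x$. Off $E$, the signs of $w^\top x$ and $s^\top x$ agree unless $|v^\top x|\ge1/\sqrt k$, which has probability at most $k\|v\|^2$. By symmetry and Lemma B.3, $\frac12\mathbb E[\epsilon_s\chi\operatorname{sign}(s^\top x)x]=V\hat s$. Therefore
$$\Big\|G'/\beta'-V\hat s+\tfrac12\mathbb E[\mathbf 1_E\operatorname{sign}(v^\top x)x]\Big\|\le\sqrt k\|v\|+5\delta .$$

By Jensen's and Khintchine's inequalities,
$$\mathbb E[\mathbf 1_E|v^\top x|]\ge\max\big(\mathbb E[\mathbf 1_E|v_S^\top x|],\ \mathbb P(E)\|v_\perp\|/\sqrt2\big).$$
The first term is a norm on $\{v_S:v_S\perp s\}$, because the sign vectors orthogonal to $s$ span that space. So the left side is at least $4\kappa_1\|v\|$ for some $\kappa_1(k)>0$. For small $\rho$ and $\delta_0$, we conclude that
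$$v^\top G'\le-\kappa_1\beta'\|v\|,\qquad g:=\hat s^\top G'\ge\beta'V/2,\qquad\|G'\|\le2\beta'.$$

*Contraction.* The expected update direction of $(w,a')$ is $(a'G',w^\top G')$. Along it, the numerator of $Z_s^2$ has derivative
$$(6a'-2h)\,v^\top G'-2g(h-a')^2 .$$
The derivative of $h+a'$ is $(h+a')g+v^\top G'$, which is nonnegative for small $\rho$. Hence $Z_s^2$ has derivative at most $-2\kappa_2Z_s^2$, where $\kappa_2=\beta_J\min(\kappa_1,V)/2$.

The function $\tilde Z=(Z_s^2+\iota^2)^{1/2}$ has gradient $O(1)$ and Hessian $O(1/\iota)$. Each step has length $O(\eta\sqrt d)$. So $\tilde Z$ has noise $1$ and drift at most
$$-\kappa_2Z_s^2/\tilde Z+O(d^{-7/4})\le-\kappa_2(\tilde Z-2\iota).$$
Unrolling from the entry step $t_0$ and using Lemma B.1 gives
$$\tilde Z^{(t)}\le2\iota+(1-\eta\kappa_2)^{t-t_0}\tilde Z^{(t_0)}+O(d^{-2}\log d),$$
which implies both claims. ∎

We now fix this $\rho$, the corresponding $\gamma_0$, and $\delta=\min(\delta_0,\gamma_0V/10,1/10)$.

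## C Phase 1

**Lemma C.1 (Output of Phase 1; Formal).** *There are an absolute constant $A$ and a constant $c=c(k,\beta)\in(0,\delta\beta]$ such that the following holds w.o.p. if $p\ge d^{Ak}$. For every $s$ with $\epsilon_s=1$, some neuron reaches $Z_s\le\rho$ before time $T_0/2$.*

Fix such an $s$. After reflecting coordinates, we may assume in this appendix that $s=\mathbf 1$ and $\chi(x)=(-1)^{k/2-1}x_1\cdots x_k$. Let $Q=d/(K\log d)$, where $K$ is an absolute constant chosen below.

### C.1 Lucky Neurons

**Definition (Lucky Neuron).** A neuron is *lucky* if the following hold at initialization, where $I=\{l\notin S:|z_l^{(0)}|\le d^{-1.3}\}$.

- **L1.** $\|z_\perp\|_\infty\le3\sqrt{\log d/d}$.
- **L2.** For each $h\in[d^{-1.3},d^{-1/2}]$, at least $hd^{3/2}/20$ indices $l\notin S$ have $|z_l|\in[h/2,h]$.
- **L3.** $|I|\le d^{0.2}$, and $\sum_{l\in I}\sin^2(\nu z_l)\ge d^{0.2}/100$ for all $\nu\in[d^{1.3}/2,d^4]$.
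- **L4.** $a>0$, and every $i\in S$ has $u_i>0$ and $u_i^{-2}\in[Q,Q+1/\log d]$.

**Lemma C.2.** *If $p\ge d^{(K+2)k}$, then w.o.p. there is a lucky neuron.*

*Proof.* Write $z=g/\|g_\perp\|$ with $g$ standard Gaussian. We first show that L1–L3 hold with probability $1-o(1)$. With this probability, $\|g_\perp\|=(1+o(1))\sqrt d$ and L1 holds.

For L2, use $\mathbb P(|g_l|\in[0.55h',0.95h'])\ge0.19h'$ for $h'\in[d^{-0.8},1]$. Apply a Chernoff bound on a geometric grid of values of $h'$ with ratio $1.01$.

For L3, a Chernoff bound gives $|I|=(\sqrt{2/\pi}+o(1))d^{0.2}$. For $\nu'\ge0.49d^{0.8}$, the independent variables $\mathbf 1\{|g_l|\le0.9d^{-0.8}\}\sin^2(\nu'g_l)$ have mean at least $0.04d^{-0.8}$. By a Chernoff bound, their sum exceeds $0.02d^{0.2}$ for all such integers $\nu'\le d^4$. The sum is $1$-Lipschitz in $\nu'$, so L3 follows with $\nu'=\nu/\|g_\perp\|$.

Given such a $g_\perp$, L4 places each $g_i$, $i\in S$, in a subinterval of $[0,\sqrt{2K\log d}]$ of length $\Omega(\sqrt{\log d}/d)$. Each of these events has probability at least $d^{-K-1}$. So the neurons are independently lucky with probability at least $d^{-(K+1)k}/4$. ∎

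### C.2 Phase 1 Gradient Bounds

Fix a lucky neuron. Put $L=\log d$, $\Delta=d^{-3}\log d$, $\alpha=a/\|w_\perp\|$, and $H_i=G_i-z_i\,z_\perp^\top G$. For $i\in S$ define
$$\begin{aligned}
\psi(\nu)&=\prod_{l\notin S}\cos(\nu z_l),\\
P_0(\nu)&=-b\prod_{j\in S}\cos(\nu u_j)-\beta\prod_{j\in S}\sin(\nu u_j),\\
P_i(\nu)&=-b\sin(\nu u_i)\prod_{j\in S\setminus i}\cos(\nu u_j)+\beta\cos(\nu u_i)\prod_{j\in S\setminus i}\sin(\nu u_j),\\
F_i(u)&=\frac1\pi\int_0^L\psi\,\Big(\frac{P_i}\nu-u_iP_0\Big)d\nu,\qquad\gamma=\frac1\pi\int_0^L\psi P_0\,d\nu-z_\perp^\top G .
\end{aligned}$$
Let $\Lambda^{(0)}=1$ and $\Lambda^+=(1+\eta\alpha\gamma)\Lambda$. This factor tracks the common dilation of the coordinates in $I$. Choose $U=U(k)\ge1$ so large that $u=U\mathbf 1$ and $a=\|w\|$ imply $Z_s\le\rho/2$.

**Definition (Controlled Neuron).** At a time at most $T_0$, the neuron is *controlled* if the following hold.

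- **C1.** $|z_l-z_l^{(0)}|\le|z_l^{(0)}|/2+d^{-1.4}$ for all $l\notin S$.
- **C2.** $\Lambda\in[1/2,2]$, and $\Phi_\nu:=\sum_{l\in I}\sin^2(\nu z_l/\Lambda)\ge d^{0.1}$ for all $\nu\in[d^{1.3}/2,\,2d^3L]$.
- **C3.** $\|u\|_\infty\le2U$ and $a/\|w\|\in[0.9,1.1]$.

These conditions hold at initialization. Let $\zeta=\eta\alpha\hat r\sigma'(w^\top x)$. For a controlled neuron, every $i\in[d]$ satisfies
$$z_i^+=\frac{z_i+\zeta x_i}{\|z_\perp+\zeta x_\perp\|}=z_i+\zeta(x_i-z_i\,z_\perp^\top x)+O(\eta^2d).\tag{2}$$
Thus $z_i$ has drift $\alpha H_i+O(\Delta)$ and noise $1$.

**Lemma C.3.** *Let $B=c+k!\,\|u\|_\infty^k$. For a controlled neuron,*
$$H_i=F_i(u)+\gamma u_i+O(\Delta)\quad(i\in S),\qquad H_l=(\gamma+\gamma_l)z_l+O(\Delta)\quad(l\notin S),$$
*where $|\gamma_l|\lesssim Bz_l^2$ and $|\gamma|\lesssim B\log d/d$.*

*Proof.* *High frequencies.* We claim that $\sum_{l\notin S}\sin^2(\nu z_l)=\Omega(\log^2d)$ for $\nu\in[L,d^3L]$. For $\nu\ge d^{1.3}$, this is C2 at frequency $\nu\Lambda$. Otherwise let $h=\min(d^{-1/2},1/\nu)$. By L2 and C1, at least $hd^{3/2}/20$ coordinates have $|z_l|\in[h/5,1.6h]$. Each contributes at least $(\nu h/10)^2$, for a total of at least $\min(\nu^2,d^{0.2})/2000$.

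Since $|\cos v|\le e^{-\sin^2(v)/2}$, we get $|\psi(\nu)|=d^{-\omega(1)}$ on $[L,d^3L]$. The same holds if one factor of $\psi$ is deleted.

*Smoothing.* We have
$$\frac2\pi\int_0^\infty\frac{\sin(\nu v)}\nu e^{-\nu^2/(2d^6)}d\nu=\operatorname{sign}(v)\,\mathbb P\big(|\mathcal N(0,1)|\le d^3|v|\big).\tag{3}$$
This differs from $\operatorname{sign}(v)$ by at most $e^{-d^6v^2/2}$. By the high-frequency bound,
$$\mathbb E\,e^{-d^6(z^\top x)^2/2}=\frac{d^{-3}}{\sqrt{2\pi}}\int_{\mathbb R}e^{-\nu^2/(2d^6)}\prod_{i\in[d]}\cos(\nu z_i)\,d\nu=O(\Delta).$$

*Expansion.* Lemma B.2 and the symmetry $x\mapsto-x$ give
$$G=\tfrac12\mathbb E[(\beta\chi-b)\operatorname{sign}(z^\top x)x]+O(d^{-4}).$$
Replace the sign by (3), at a cost of $O(\Delta)$ per coordinate. For sets $T$ of odd size,
$$\mathbb E\Big[\sin(\nu z^\top x)\prod_{i\in T}x_i\Big]=(-1)^{(|T|-1)/2}\prod_{i\in T}\sin(\nu z_i)\prod_{i\notin T}\cos(\nu z_i).$$
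Frequencies above $L$ contribute $d^{-\omega(1)}$. Dropping the Gaussian factor on $[0,L]$ costs $O(L^3d^{-6})$. Therefore
$$G_i=\frac1\pi\int_0^L\psi P_i\frac{d\nu}\nu+O(\Delta),\qquad G_l=\frac1\pi\int_0^L\psi P_0\tan(\nu z_l)\frac{d\nu}\nu+O(\Delta).$$

By L1 and C1, $z_l^2\lesssim\log d/d$. So on $[0,L]$,
$$(1-o(1))e^{-\nu^2/2}\le\psi(\nu)\le e^{-\nu^2/2},\tag{4}$$
and $|\tan(\nu z_l)/\nu-z_l|\lesssim\nu^2|z_l|^3$. Also $|P_0|\le2c+\nu^k\|u\|_\infty^k$. Hence
$$G_l=z_l\Big(\frac1\pi\int_0^L\psi P_0\,d\nu+\gamma_l\Big)+O(\Delta),\qquad|\gamma_l|\lesssim Bz_l^2.$$
Multiplying by $z_l$ and summing gives $\gamma=-\sum_l\gamma_lz_l^2+O(\sqrt d\Delta)$. This proves the bound on $\gamma$, and the formulas for $H$ follow from the definitions. ∎

### C.3 Inductive Lemma

**Lemma C.4.** *Let $c\le\delta\beta$. There is an absolute constant $K_0$ such that the following holds w.o.p. If the neuron is controlled through step $t$, and*
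$$\eta\sum_{t'\le t}\alpha^{(t')}B^{(t')}\le\frac d{K_0\log d},\tag{5}$$
*then C1 and C2 hold at step $t+1$.*

*Proof.* By Lemma C.3, a large $K_0$ ensures that $\eta\sum_{t'\le t}\alpha(|\gamma|+|\gamma_l|)\le1/10$ for every $l\notin S$. This gives $\Lambda\in[1/2,2]$. By (2) and Lemma B.1,
$$|z_l^{(t+1)}-z_l^{(0)}|\le\tfrac1{10}\big(\tfrac32|z_l^{(0)}|+d^{-1.4}\big)+O(d^{-3/2}\log d),$$
which proves C1.

For $l\in I$, let $\tilde z_l=z_l/\Lambda$ and $X_l=\tilde z_l^+-\tilde z_l$. Here $|z_l|\le2d^{-1.3}$, so $\gamma_lz_l=O(\Delta)$. The factor $\Lambda^+$ is determined by the past and cancels the drift term $\alpha\gamma z_l$. So (2) gives
$$X_l=\zeta x_l/\Lambda^++O(\eta d^{-0.8}),\qquad\mathbb E[X_l\mid\text{past}]=O(\eta\Delta).$$
Moreover $\mathbb E[\zeta^2\mid\text{past}]=\Omega(\eta^2)$. Indeed, $\alpha\ge0.9$, $\mathbb E[\hat r^2\mid x]\ge r(x)^2\ge\beta^2/4$, and $\mathbb P(w^\top x>0)\ge1/4$.

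Fix an integer $\nu$ in the range of C2. Taylor expansion gives
$$\Phi_\nu^+-\Phi_\nu=\nu\sum_{l\in I}\sin(2\nu\tilde z_l)X_l+\nu^2\sum_{l\in I}\cos(2\nu\tilde z_l)X_l^2+O(\nu^3\eta^3|I|).$$
Throughout this range, $\Delta\ll\nu\eta\le2L/d$. So the mean of the first term and the whole remainder are $o(\nu^2\eta^2|I|)$. Since $x_l^2=1$, the second term equals
$$(\nu\zeta/\Lambda^+)^2\,(|I|-2\Phi_\nu)+o(\nu^2\eta^2|I|).$$
Thus $\Phi_\nu$ has noise $\nu\sqrt{|I|}$. Whenever $\Phi_\nu\le|I|/4$, its expected increment is at least $c'\nu^2\eta^2|I|$ for a constant $c'>0$.

Consider $N$ consecutive steps in this region, and put $W=\nu\eta\sqrt{N|I|}$. By Lemma B.1, the net change of $\Phi_\nu$ is at least
$$c'W^2-O(W\log d)\ge-O(\log^2d).$$
A single step changes $\Phi_\nu$ by $o(1)$. By L3, both $\Phi_\nu^{(0)}$ and $|I|/4$ are at least $d^{0.2}/400$. Hence $\Phi_\nu\ge d^{0.2}/400-O(\log^2d)$ through step $t+1$. Since $\Phi_\nu$ is $1$-Lipschitz in $\nu$, C2 follows. ∎

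### C.4 Proof of Lemma C.1

We verify C3 and (5) along the trajectory. By induction with Lemma C.4, the neuron then stays controlled.

**Choice of $c$.** The integrand defining $F_i$ contains
$$\frac{P_i}\nu-u_iP_0=-b\Big(\frac{\sin\nu u_i}\nu-u_i\cos\nu u_i\Big)\prod_{j\in S\setminus i}\cos\nu u_j+\beta\Big(\frac{\cos\nu u_i}\nu+u_i\sin\nu u_i\Big)\prod_{j\in S\setminus i}\sin\nu u_j.\tag{6}$$
Let $\bar F$ be $F$ with $(\psi,b,L)$ replaced by $(e^{-\nu^2/2},-c,\infty)$. It is smooth and independent of $d$. By (4), $F=\bar F+o(1)$ for a controlled neuron.

On the diagonal, write $\bar F(h\mathbf 1)=(cg_0(h)+\beta g_1(h))\mathbf 1$. Then $g_0(h)=h^3/(3\sqrt{2\pi})+O(h^5)$, which is positive for small $h>0$. Integration by parts gives
$$g_1(h)=\frac1\pi\int_0^\infty e^{-\nu^2/2}\sin^k(\nu h)\Big(\frac{1+\nu^{-2}}{kh}+h\Big)d\nu>0\qquad(h>0).$$
We can therefore fix $c\in(0,\delta\beta]$ such that
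$$cg_0+\beta g_1>0\quad\text{on }(0,U].\tag{7}$$

**Phase 1a.** Freeze $\psi$ and $b$, and expand (6) in $u$. Since $k\ge6$,
$$F_i(u)=\kappa u_i^3+N_i(u),\qquad\kappa=\frac{-b}{3\pi}\int_0^L\psi\nu^2d\nu=\kappa_0+o(1),$$
where $\kappa_0=c/(3\sqrt{2\pi})$. For $\|u\|\le1$ we have $N_i=O(\|u\|^5)$ and $\nabla N_i=O(\|u\|^4)$, with constants depending only on $k$ by (4). The map $N$ commutes with permutations of the coordinates.

Let $q_i=u_i^{-2}$ and $Y=\max_{i,j}|q_i-q_j|$. Phase 1a ends when $q_1$ first drops below a large constant $Q_*$. Until then we maintain
$$u_i>0,\qquad Y\le1,\qquad q_1\le2Q,\qquad a/\|w\|\in[0.9,1.1],\qquad\text{time}\le2Q/\kappa_0.\tag{8}$$
Choose $Q_*=Q_*(k,c)\ge2$ so that (8) and $q_1\ge Q_*$ imply
$$B\le2c,\qquad\alpha\le1.2,\qquad|N_i|/u_i^3\le\kappa_0/4,\qquad V\|u\|\le c/4 .$$
Then the left side of (5) is at most $40Q$, and $|\gamma|q_1\lesssim c/K$. Fix an absolute constant $K\ge50K_0$ large enough that $|\gamma|q_1\le\kappa_0/4$, and set $A=K+2$.

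*The layers stay balanced.* The ratio $\varrho=a/\|w\|$ has noise $1$ and drift
$$(1-\varrho^2)\,\langle r,\sigma(w^\top x)\rangle/\|w\|+O(d^{-3}).\tag{9}$$
By Khintchine's inequality and Lemma B.3, the factor multiplying $1-\varrho^2$ is at least $c/(2\sqrt2)-V\|u\|-o(1)>0$. So the main term points toward $1$. Applying Lemma B.1 to each excursion from $1$ gives $\varrho=1+o(1)$.

*The relevant coordinates grow.* By (2), one step changes $u_i$ by $O(\eta\sqrt d\,u_i)$. Hence $u_i$ stays positive, and one step changes $q_i$ by $o(1)$. By Lemma C.3 and Taylor expansion, $q_i$ has noise $Q^{3/2}$ and drift
$$-2\alpha\big(\kappa+\gamma q_i+N_i/u_i^3\big)+O(d^{-3/2}).$$
Over any interval in this phase, the noise and the error term together contribute
$$O(Q^2d^{-2}\log d+d^{-1/2})=O(1/\log d).$$
The main drift term of $q_1$ is at most $-0.8\kappa_0$. So for $t'\le t$,
$$q_1^{(t)}\le q_1^{(t')}-0.8\kappa_0\eta(t-t')+o(1).\tag{10}$$
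This keeps $q_1$ below $2Q$ and ends the phase before time $2Q/\kappa_0$. Reading (10) backward from the current step also shows that $\eta\sum_{t'\le t}(q_1^{(t')})^{-2}=O(1)$.

*The tie survives.* Consider the segment from $u$ to the vector obtained by swapping $u_i$ and $u_j$. The function $N_i(u)/u_i^3$ has gradient $O(u_1)$ on this segment, and its value at the far end is $N_j(u)/u_j^3$. Therefore
$$|N_i/u_i^3-N_j/u_j^3|=O(u_1|u_i-u_j|)=O(q_1^{-2}Y).$$
Subtracting the equations for $q_i$ and $q_j$, and using L4, we obtain
$$Y^{(t)}\le O(1/\log d)+O(\eta)\sum_{t'<t}\Big(\frac{\log d}d+(q_1^{(t')})^{-2}\Big)Y^{(t')}.$$
The coefficients sum to $O(1)$, so Grönwall's inequality gives $Y=O(1/\log d)$.

Thus (8) persists, and Phase 1a ends with $u=Q_*^{-1/2}\mathbf 1+o(1)$ and $\varrho=1+o(1)$.

**Phase 1b.** Consider the equation $\dot u=\sqrt{1+\|u\|^2}\,\bar F(u)$ started at $Q_*^{-1/2}\mathbf 1$. Its solution stays on the diagonal. By (7), it reaches $U\mathbf 1$ at a finite time that does not depend on $d$.

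Over this bounded time, the left side of (5) grows by $O(1)$, so (5) still holds. Grönwall's inequality applied to (9) gives $\varrho=1+o(1)$. Since $\alpha=\varrho\sqrt{1+\|u\|^2}$, Lemma C.3 shows that $u$ has drift $\sqrt{1+\|u\|^2}\,\bar F(u)+o(1)$ and noise $1$. A second application of Grönwall's inequality shows that $u$ follows the solution to within $o(1)$. In particular, C3 persists.

The neuron therefore reaches $Z_s\le\rho/2+o(1)$ by time $2Q/\kappa_0+O(1)<T_0/2$. A union bound over $s$ completes the proof. ∎

## D Phase 2

A neuron is *settled* in class $s$ once time $T_{\rm pin}$ has passed since it first had $Z_s\le\rho$. Let $M_s$ be the total mass settled in class $s$. Classes with $\epsilon_s=-1$ may or may not be occupied. In stage $j$, where $\lambda=\beta_jV$, define
$$e=(\beta-\beta_j)\chi-b-\sum_sM_s\phi_s .$$
This function depends only on $x_S$, so $\|e\|_\infty\le2^{k/2}\|e\|$.

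**Definition (Inductive Hypothesis).** In stage $j$, the network is *aligned* if $\|r-\beta_j\chi\|\le5\delta\beta_j$, its total mass is at most $3/V$, and $\|f\|_\infty\le2^k$.

**Base case.** By Lemma B.2, the network is aligned up to time $T_0$. By Lemmas C.1 and B.4, each class with $\epsilon_s=1$ then contains a settled neuron, whose mass is at least $e^{-3d}$. At that time,
$$\|e\|\le\delta\beta+c+o(1)\le3\delta\beta_1 .$$
From now on we regard stage 1 as starting at time $T_0$.

**Lemma D.1 (Phase 2 Inductive Step; Formal).** *If $R=R(k,\beta,J)$ is large enough, the following holds w.o.p. Suppose the network is aligned before stage $j$, and the stage starts with $\|e\|\le3\delta\beta_j$. Then the network is aligned throughout the stage, and the stage ends with $\|e\|\le2^{-k}\delta\beta_J$.*

*Proof.* We argue up to and including the first step at which alignment fails. By (1), the total mass is still $O(1)$ at that step.

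**Unsettled neurons are negligible.** By Lemma B.3, a neuron with $\min_sZ_s>\rho$ has
$$\langle r,\phi\rangle-\lambda\le\beta_j(5\delta-\gamma_0V)\le-\beta_j\gamma_0V/2 .$$
The same bound holds in earlier stages. So after time $T_0$, a neuron's mass at most doubles before it reaches a set $\{Z_s\le\rho\}$. It then grows by a factor of at most $e^{O(T_{\rm pin})}=d^{O(1)}$ before it settles.

By Lemma B.2, the unsettled neurons therefore have total mass $d^{-\omega(1)}$, as do the neurons that settle at any given step. By Lemma B.4, each settled neuron has $\|\phi-\phi_s\|=O(\iota)$ and $\|\phi-\phi_s\|_\infty=O(\iota\sqrt d)$. Hence
$$\|r-\beta_j\chi-e\|=O(\iota),\qquad\|r-\beta_j\chi-e\|_\infty=o(1).\tag{11}$$

**Reduced dynamics.** We have $\langle\beta_j\chi,\phi_s\rangle=\lambda$ and $\langle\chi,1\rangle=0$. Summing (1) over a class and using (11), we find:

- $b$ has drift $(\langle e,1\rangle+O(\iota))/d$ and noise $1/d$.
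- $M_s$ has drift $2M_s\langle e,\phi_s\rangle+O(\iota)$ and noise $1$.
- For $\epsilon_s=1$, $\log M_s$ has drift at least $2\langle e,\phi_s\rangle-O(\iota)$ and noise $1$.

The last item is an inequality because newly settled neurons can only increase $M_s$.

**The network stays aligned.** It follows that $\|e\|^2$ has noise $1$ and drift
$$-\frac2d\langle e,1\rangle^2-4\sum_sM_s\langle e,\phi_s\rangle^2+O(\iota).$$
The stage lasts for time $O(d)$, and $d\iota=o(1)$. So for any two steps $t'\le t$ in the stage,
$$\|e^{(t)}\|^2\le\|e^{(t')}\|^2+o(1).\tag{12}$$
In particular $\|e\|\le4\delta\beta_j$. Together with (11), this gives
$$\|r-\beta_j\chi\|\le4\delta\beta_j+o(1),\qquad V\sum_sM_s=\beta-\beta_j-\langle e,\chi\rangle\le2,\qquad\|f\|_\infty\le1+2^{k/2}+o(1).$$
So alignment never fails.

**The masses balance.** Let $M^*=(\beta-\beta_j)/(2^{k-1}V)$ and $b^*=-(\beta-\beta_j)\mu_0/V$. Item 3 of Lemma B.3 gives
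$$(\beta-\beta_j)\chi=b^*+M^*\sum_{s:\epsilon_s=1}\phi_s .$$
Consider the potential
$$D=d\,(b-b^*)^2+\sum_sM_s-M^*\sum_{s:\epsilon_s=1}\log M_s .$$
By the reduced dynamics, $D$ has noise $1$ and drift at most
$$2\Big\langle e,\ b-b^*+\sum_sM_s\phi_s-M^*\sum_{s:\epsilon_s=1}\phi_s\Big\rangle+O(\iota)=-2\|e\|^2+O(\iota).$$

Below, $C$ and $C'$ depend only on $k$. Alignment bounds $|b|$ and every $M_s$ in terms of $k$, so $D\ge-C$ throughout. For $R\ge2$, the stage starts at time at most $2R^{j-1}d$. By (1), after time $T_0$ each $\log m$ has drift at least $-6$. The base case then gives $\log M_s\ge-16R^{j-1}d$ at the start of the stage for every $s$ with $\epsilon_s=1$. So the stage starts with $D\le CR^{j-1}d$.

The stage lasts for time at least $R^jd/2$. Summing the increments of $D$ shows that some step has $\|e\|^2\le C'/R+o(1)$. By (12), the same bound holds at the end of the stage. It suffices to take $R\ge\max\big(2,\,2C'(2^{-k}\delta\beta_J)^{-2}\big)$. ∎

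## E Proof of Theorem 1

Take $\delta$ from Appendix B, $A$ and $c$ from Lemma C.1, and $R$ from Lemma D.1. The base case in Appendix D verifies the hypothesis of Lemma D.1 for stage 1.

Passing from stage $j$ to stage $j+1$ adds $\delta\beta_j\chi$ to $e$. So stage $j+1$ starts with
$$\|e\|\le2^{-k}\delta\beta_J+\delta\beta_j\le3\delta\beta_{j+1},$$
and Lemma D.1 applies to every stage in turn. At the end of stage $J$, (11) gives
$$\|f-(\beta-\beta_J)\chi\|_\infty\le2^{k/2}\|e\|+o(1)\le\delta\beta_J/2 .$$
Since $\beta-\beta_J\ge\delta\beta$, the sign of $f$ equals $\chi$ at every input. Also $\|f-\beta\chi\|_\infty\le2\beta_J=2(1-\delta)^J\beta$.

We used polynomially many events, each of probability $1-d^{-\omega(1)}$. The number of samples is $(R+\dots+R^J)d^5=O(d^5)$. ∎
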